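\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}
\title{Price competition among many energy storages:\\ the unique equilibrium of an ordered market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storages in a pay-as-bid balancing market compete through their prices to absorb a random sequence of energy imbalances. Taylor, Mathieu, Callaway and Poolla solved this game for two firms. We solve it for any number of unequal firms under a single-crossing condition that every nondegenerate duopoly and triopoly satisfies. The mixed-strategy equilibrium is then unique. A max--min recursion gives the payoffs, and a second recursion gives the price distributions.

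For storages with a common leakage rate and proportional initial charges, we verify the condition for any number of firms in three settings. The first allows any capacities, horizon and serial correlation, provided that the imbalances share an independent volatility factor with nonincreasing hazard rate. The other two concern lossless storage over a long horizon with i.i.d.\ symmetric imbalances. They cover all capacities when the imbalances have a regular density with nonincreasing hazard rate, such as the Laplace density. They cover all capacities above a fixed threshold when the density is smooth and light-tailed, such as the Gaussian. In these three settings, larger storages bid stochastically higher prices.
\end{abstract}

\section{Introduction}\label{intro}
Power systems increasingly rely on batteries and flexible loads to cancel the forecast errors of wind and solar generation. These resources are cheap to operate, but they fill up and run empty. A storage that bids a high price is therefore still dispatched when its cheaper rivals reach their limits, and this gives it market power. To assess that power, a system operator needs to know how many storages of different sizes will bid against one another.

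Taylor, Mathieu, Callaway and Poolla \cite{TMCP} modeled this situation as a Bertrand-Edgeworth game with random, dynamically coupled demand, building on \cite{ABO}. Their main theorem gives the unique price equilibrium of a duopoly, and they leave the extension to $N$ firms open. With two firms, the indifference condition of each determines the price distribution of the other. With more, the conditions are coupled and nonlinear, and one does not know in advance which firms compete at which prices.

This difficulty is familiar from static models. For deterministic demand, the Bertrand-Edgeworth triopoly is analyzed in \cite{Hirata,DS10}, and markets with one group of large and one group of small firms in \cite{DS20}. For general capacities the characterization is incomplete \cite{DS23}. Mixed strategies in pay-as-bid auctions with uncertain demand are studied in \cite{AHP}. Closest to our work is that of Armstrong and Vickers \cite{AV}, whose consumers each compare a subset of the firms. They characterize equilibrium for three firms. For any number of firms, they solve the case of \emph{symmetric interactions}, which includes the independent-reach model of \cite{Ireland,McAfee}; there, all firms share a lowest price and profits are proportional to reach. They also construct equilibria with segmented prices when reach is nested. Some structure is needed for a tractable answer, since computing approximate equilibria in the related Bertrand networks of \cite{BLN} is PPAD-complete \cite{HS}.

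We introduce a class of \emph{ordered} markets and prove that each has exactly one equilibrium, for which we give formulas (Theorem~\ref{main}). Among nondegenerate markets, the class contains the duopoly of \cite{TMCP}, every triopoly, and all markets with symmetric interactions. It also contains every market in which the marginal throughput of capacity is positive, strictly decreasing and log-convex, whatever the number and sizes of the firms. To our knowledge, neither uniqueness nor the payoffs were known for this last family. Its equilibria need not have a common lowest price or proportional profits. We then show that storage dynamics produce ordered markets under several standard models of imbalances (Theorem~\ref{apply}).

Section~\ref{model} recalls the model. Section~\ref{price} solves the pricing game, and Section~\ref{markets} applies the solution to balancing markets. Section~\ref{conc} records what remains open. The proofs are in the Appendix.

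\section{Storage in balancing markets}\label{model}
We use the pricing model of \cite{TMCP}, with fixed capacities.

\subsection{Physical modeling}
There are $N\geq2$ firms. Firm $i$ has capacity $S_i>0$. If it absorbs energy $X_i^t$ in period $t=0,\dots,T$, its state of charge becomes
\[
S_i^{t+1}=\alpha S_i^t+X_i^t\in[0,S_i],\qquad S_i^0=\theta S_i .
\]
The retention factor $\alpha\in[0,1]$ and the initial charge fraction $\theta\in[0,1]$ are common to all firms, as in the numerical studies of \cite{TMCP}. For a set $A$ of firms, we write $S(A)=\sum_{j\in A}S_j$.

\subsection{Market modeling}
The firms simultaneously choose prices $p_i\in[0,R]$, where $R>0$ is the cost of conventional reserves. A random sequence of imbalances $B=(B^0,\dots,B^T)$ is then realized. Each imbalance is offered to the firms in increasing order of price, and each firm takes as much of the remainder as its state of charge permits. Ties are settled by a uniformly random priority order, drawn once. Firm $i$ is paid $p_i$ times its \emph{throughput} $\sum_t|X_i^t|$, and it maximizes its expected payment. A mixed strategy is described by a cumulative distribution function $F_i$.

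\section{Price competition}\label{price}
We first express the payoffs through a set function, and then solve the game defined by that function.

\subsection{Imbalance allocation and payoffs}
Let $g_B(c)$ be the throughput of a single storage that has capacity $c$, initial charge $\theta c$ and first priority. Let $g(c)=\E g_B(c)$.

\begin{lemma}\label{agg}
If $A$ is the set of firms ahead of firm $i$, then the expected throughput of firm $i$ is $v(A\cup\{i\})-v(A)$, where $v(A)=g(S(A))$. The function $g$ is concave and nondecreasing, and $0\leq g(c)\leq(T+1)c$. If $B$ has full support in $\mathbb R^{T+1}$, then $g$ is strictly concave and strictly increasing.
\end{lemma}

From now on, a \emph{market} is any set function $v$ with $v(\emptyset)=0$. In its pricing game, firm $i$ earns $p_i(v(A\cup\{i\})-v(A))$ when $A$ is the set of firms ahead of it. For $y\in[0,1]^N$, let $|y|=\sum_iy_i$ and
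\[
V(y)=\sum_A v(A)\prod_{j\in A}y_j\prod_{j\notin A}(1-y_j),\qquad
Q_i=\frac{\partial V}{\partial y_i},\qquad
\Delta_{ij}=-\frac{\partial^2V}{\partial y_i\partial y_j}.
\]
Thus $Q_i(y)$ is the expected throughput of firm $i$ when each rival $j$ independently undercuts it with probability $y_j$. It does not depend on $y_i$. The first-priority and last-priority throughputs are $v_i=Q_i(0,\dots,0)$ and $\bar v_i=Q_i(1,\dots,1)$. These are the quantities $\underline{\mathcal X}_i$ and $\overline{\mathcal X}_i$ of \cite{TMCP}.

We call a market \emph{nondegenerate} if $Q_i>0$ and $\Delta_{ij}>0$ on $[0,1]^N$ for all $i\neq j$. In words, a firm always loses something by being undercut, but never everything.

\subsection{Price equilibrium}
\begin{lemma}\label{exist}
Every nondegenerate market has a mixed-strategy equilibrium.
\end{lemma}

Uniqueness requires some hypothesis, as was observed for static games in \cite{Hirata,DS10}. For example, let $T=0$, $\theta=0$, $B^0=3$ and $S=(3,1,1)$. Let $F_1(p)=1-R/(3p)$ on $[R/3,R)$, with the remaining mass at $R$. Any two continuous distributions with $F_2(p)+F_3(p)=3-R/p$ on $[R/3,R]$ complete an equilibrium.

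For $i\neq j$, define
\[
a_{ij}(y)=\frac{1}{v_i}\,Q_i(y)\big|_{y_j=0}.
\]
This is the fraction of its first-priority throughput that firm $i$ retains when it is undercut only by firms other than $j$. A nondegenerate market is \emph{ordered} if, for all $i<j$, the functions
\begin{equation}\label{ord}
\rho_{ij}=\frac{a_{ij}}{a_{ji}}\qquad\text{and}\qquad e_{ij}=\frac{a_{ij}-a_{ji}}{\Delta_{ij}}
\end{equation}
are nondecreasing in every coordinate of $y\in[0,1]^N$. Roughly speaking, a firm with a lower index is hurt less by third parties. The condition involves only the primitives of the game.

\begin{theorem}\label{main}
An ordered market has exactly one mixed-strategy equilibrium. Set $\omega_N=1$ and, for $m=N-1,\dots,1$,
\begin{equation}\label{omega}
\omega_m=\max_{\substack{y\in[0,1]^N\\ y_1=\dots=y_m=0}}\ \min_{j>m}\ \omega_j\frac{Q_m(y)}{Q_j(y)}.
\end{equation}
The equilibrium payoffs are
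\begin{equation}\label{payoff}
\pi_i^*=R\,\omega_i\max_k\frac{\bar v_k}{\omega_k}.
\end{equation}
For $s\in[0,N]$ and $m=1,\dots,N$ in turn, let $\zeta_m(s)$ be the minimum of $y_m$ over all $y\in[0,1]^N$ such that
\begin{equation}\label{zeta}
|y|\geq s,\qquad y_k=\zeta_k(s)\ \ (k<m),\qquad \frac{Q_m(y)}{\omega_m}\geq\frac{Q_j(y)}{\omega_j}\ \ (j>m),
\end{equation}
and let $\zeta_m(s)=1$ if there is no such $y$. The equilibrium strategies are
\begin{equation}\label{strategy}
F_i(p)=\max\Big\{\zeta_i(s):\ s\in[0,N],\ \min_k\frac{\pi_k^*}{Q_k(\zeta(s))}\leq p\Big\},
\end{equation}
where the maximum of the empty set is zero.
\end{theorem}

Uniqueness holds among all mixed strategies; nothing is assumed about symmetry, atoms or the shape of the supports. Recursion (\ref{omega}) resembles the Collatz--Wielandt formula for the Perron root of a matrix, and its proof uses a similar first-contact argument.

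For $N=2$ we have $a_{12}=a_{21}=1$, so every nondegenerate duopoly is ordered. The recursion gives $\omega_1/\omega_2=v_1/v_2$, and hence $\pi_i^*=Rv_i\max_k\bar v_k/v_k$. With firm 1 attaining the maximum, these are the payoffs in Theorem~1 of \cite{TMCP}. For two firms, the common $\alpha$ and $\theta$ are unnecessary: whenever $0<\bar v_i<v_i$, dividing firm $i$'s payoff by $v_i-\bar v_i$ yields a nondegenerate market.

\begin{corollary}\label{cor}
In an ordered market with $v_1\geq\dots\geq v_N$, the following hold.
\begin{enumerate}
\item $\pi_1^*=R\bar v_1$, and $\pi_i^*/\pi_j^*\geq v_i/v_j$ for $i<j$.
\item $F_1(p)\leq F_2(p)\leq\dots\leq F_N(p)$ for every $p$.
\item For $m\leq N-2$, removing firms $1,\dots,m$ does not change the ratios between the payoffs of the remaining firms.
\end{enumerate}
\end{corollary}

\subsection{Ordered markets}
Under the symmetric interactions of \cite{AV}, $V$ is a symmetric function of $(v_1y_1,\dots,v_Ny_N)$. Then $a_{ij}=a_{ji}$, and both functions in (\ref{ord}) are constant. The next lemma gives further examples. Its first part uses the pairwise correlations by which \cite{AV} classify triopolies, and we do not claim the three-firm equilibrium as new.

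\begin{lemma}\label{suff}
\begin{enumerate}
\item Every nondegenerate market with $N\leq3$ is ordered after relabeling the firms.
\item Let $S_1\geq\dots\geq S_N$ and $v(A)=\int_0^{S(A)}H(x)\,dx$, where $H$ is bounded, positive, strictly decreasing and log-convex on $(0,\infty)$. Then $v$ is ordered.
\item If in addition $H$ is strictly log-convex, then every market of the form $\tilde v(A)=\tilde g(S(A))$ that is sufficiently close to $v$ is ordered.
\end{enumerate}
\end{lemma}

\section{Analysis of electricity markets}\label{markets}
We now identify imbalance processes for which the storage market is ordered, and then work through an example.

\subsection{Dynamic effects}
In the next three lemmas, $\alpha=1$ and the $B^t$ are i.i.d.\ with a symmetric density $f$. Let $K(x)=\int_x^\infty f$. Let $P(c)$ be the probability that a random walk with step density $f$, started at zero, first leaves $[0,c]$ through the top.

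\begin{lemma}\label{longrun}
For every $c\geq0$ and $\theta\in[0,1]$,
\[
\lim_{T\to\infty}\frac{g(c)}{T+1}=\bar g(c):=2\int_0^cP(x)^2\,dx .
\]
\end{lemma}

By Lemma~\ref{suff}, we therefore want $P$ to be log-convex. It inherits this property from the tail of a single imbalance.

\begin{lemma}\label{dhr}
Suppose that, on $[0,\infty)$, $f$ is positive and continuously differentiable and the hazard rate $f/K$ is nonincreasing. Then $P$ is positive, strictly decreasing and strictly log-convex.
\end{lemma}

The Gaussian has an increasing hazard rate, so Lemma~\ref{dhr} does not apply to it. However, the game depends on $\bar g$ only at sums of capacities, and the following weaker property suffices.

\begin{lemma}\label{light}
Suppose that $f$ has three bounded continuous derivatives and that $\int e^{\delta x}f(x)\,dx<\infty$ for some $\delta>0$. Then there are a number $c_0=c_0(f)$ and a bounded, positive, strictly decreasing, strictly log-convex function $H$ on $(0,\infty)$ such that $\bar g(c)=\int_0^cH$ for all $c\geq c_0$.
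\end{lemma}

\begin{theorem}\label{apply}
In each of the following cases, the storage market of Section~\ref{model} is ordered, and so has the unique equilibrium given by Theorem~\ref{main}.
\begin{enumerate}
\item[(a)] $N\leq3$, $B$ has full support, and the firms are suitably labeled.
\item[(b)] $B=\Lambda\xi$, where $\xi$ is any random vector, $\Lambda>0$ is a random scalar independent of $\xi$, $\Pr(\Lambda>x)$ is positive and log-convex on $(0,\infty)$, and $g$ is not identically zero.
\item[(c)] $\alpha=1$, the $B^t$ are i.i.d.\ with a symmetric density as in Lemma~\ref{dhr}, and $T\geq T_0$.
\item[(d)] $\alpha=1$, the $B^t$ are i.i.d.\ with a symmetric density as in Lemma~\ref{light}, every capacity is at least $c_0(f)$, and $T\geq T_0$.
\end{enumerate}
In (b)--(d), $N$ is arbitrary, the firms are labeled by decreasing capacity, and Corollary~\ref{cor} applies. The threshold $T_0$ depends on $f$, $\theta$ and the capacities. For each $T\geq T_0$, cases (c) and (d) remain valid for all $\alpha$ sufficiently close to one.
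\end{theorem}

Case (b) describes firms that bid before the volatility of the coming interval is known. It allows any horizon, leakage and serial correlation. With $T=0$, $\theta=0$ and $\xi=1$, it is the static Bertrand-Edgeworth oligopoly with inelastic random demand of nonincreasing hazard rate. Case (d) includes the i.i.d.\ Gaussian model of \cite{TMCP}. Its capacity threshold is a fixed multiple of the standard deviation, independent of the number of firms and of how unequal they are.

\subsection{Large versus small storage}
Take Laplace imbalances, $f(x)=e^{-|x|}/2$. The walk overshoots either end of $[0,c]$ by one unit on average, so Wald's identity gives $P(c)=1/(c+2)$ and $\bar g(c)=c/(c+2)$. Consider the limiting per-period market $v(A)=\bar g(S(A))$ with $S=(16,2,2,2)$. It is ordered by Lemma~\ref{suff}.

Let the large firm bid $R$ with certainty. Let each small firm use the distribution $F$ on $[R/6,R]$ defined by
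\[
p\,q(F(p))=\frac R{12},\qquad q(y)=\frac{(1-y)^2}2+\frac{y(1-y)}3+\frac{y^2}{12}.
\]
A small firm earns $R/12$ on $[R/6,R)$ and no more elsewhere. In the Bernstein basis $\binom3ky^k(1-y)^{3-k}$, the coefficients of $Q_1(0,y,y,y)$ are $(\frac89,\frac25,\frac8{33},\frac16)$, and those of $2q(y)$ are $(1,\frac59,\frac5{18},\frac16)$. Hence the large firm cannot improve on its payoff of $R/6$. By Theorem~\ref{main}, this is the only equilibrium.

Two features of the duopoly are lost here. The firms do not share a lowest price, and the payoff ratio is $2$ rather than $v_1/v_2=16/9$. Moreover, the small firms bid exactly as they would without the large firm. Its entry more than triples the installed capacity but does not lower their prices.

\section{Conclusion and future work}\label{conc}
We have extended the duopoly theorem of \cite{TMCP} to ordered markets with any number of firms. In cases (b)--(d) of Theorem~\ref{apply}, the extension has two consequences for market analysis.
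\begin{itemize}
\item Larger storages bid stochastically higher prices, and the largest earns exactly what it would earn by being dispatched last at the price $R$.
\item An entrant that is larger than all incumbents changes their profits by a common factor.
\end{itemize}

We make no claim about markets with four or more firms that are not ordered. In particular, Theorem~\ref{apply} does not cover four or more firms with i.i.d.\ Gaussian imbalances over short horizons. We have not computed $c_0$ or $T_0$, nor studied the complexity of evaluating (\ref{omega}) and (\ref{zeta}). Unequal leakage among three or more firms needs a different approach, because a firm's throughput can then depend on the order of the firms ahead of it. Finally, unique pricing payoffs define an $N$-firm capacity game in case (b), and it would be of interest to solve it.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{agg}]
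Let $A$ be an initial segment of the merit order, with total charge $\sigma^t$. If $B^t\geq0$, its members together absorb $\min\{B^t,S(A)-\alpha\sigma^t\}$. If $B^t<0$, they supply $\min\{-B^t,\alpha\sigma^t\}$. They therefore evolve as one storage with capacity $S(A)$ and initial charge $\theta S(A)$. All allocations in a period have the same sign, so their throughputs add up to $g_B(S(A))$. Subtracting gives the first claim. The bound on $g$ holds because $|X^t|\leq c$.

For concavity, fix $B$ and $c$. We compare the first-priority schedule $(X^t,\sigma^t)$ with any feasible schedule $(\tilde X^t,\tilde\sigma^t)$ that starts from $\theta c$ and has each $\tilde X^t$ between $0$ and $B^t$. Adapting an induction in \cite{TMCP}, we show that
\[
D^t:=\sum_{r<t}\big(|X^r|-|\tilde X^r|\big)\geq|\sigma^t-\tilde\sigma^t| .
\]
Suppose $B^t\geq0$; the other sign is analogous. If $X^t\geq\tilde X^t$, the inductive step is the triangle inequality. If $X^t<\tilde X^t$, then $\sigma^{t+1}=c$, and so
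\[
0\leq\sigma^{t+1}-\tilde\sigma^{t+1}=\alpha(\sigma^t-\tilde\sigma^t)+X^t-\tilde X^t\leq D^{t+1}.
\]
Thus $g_B(c)$ is the maximum of $\sum_t\operatorname{sgn}(B^t)\tilde X^t$ under constraints that are jointly linear in $(\tilde X,c)$. It is therefore concave in $c$. Being nonnegative on $[0,\infty)$, it is also nondecreasing.

Finally, let $c<c'$ have midpoint $\hat c$. The gap $2g_B(\hat c)-g_B(c)-g_B(c')$ is nonnegative and continuous in $B$. It is positive at $B=((1-\alpha\theta)\hat c,0,\dots,0)$ if $\alpha\theta<1$, and at $B=(-\hat c,0,\dots,0)$ otherwise. Under full support its expectation is positive. Hence $g$ is strictly concave, and consequently strictly increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{exist}]
We use Theorem~5 of \cite{DM}. It gives a mixed equilibrium for a game on compact intervals if the payoffs are bounded, firm $i$'s payoff is discontinuous only where $p_i=p_j$ for some $j\neq i$, the sum of the payoffs is upper semicontinuous, and each payoff is weakly lower semicontinuous in the firm's own price.

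The first two conditions are clear. The sum of the payoffs is
\[
\int_0^R\big[v(\{1,\dots,N\})-v(\{j:p_j\leq x\})\big]\,dx,
\]
which is continuous in $p$. The last condition holds because firm $i$'s payoff is continuous at $p_i=0$, and its left limit at any $p_i>0$ is at least its value there.
\end{proof}

The proof of Theorem~\ref{main} uses three auxiliary lemmas. Fix any equilibrium $F=(F_1,\dots,F_N)$ of an ordered market, with payoffs $\pi_i$. Bidding $R$ shows that $\pi_i\geq R\bar v_i>0$. Put $w_i=Q_i/\pi_i$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{path}
There is a continuous nondecreasing curve $z:[0,N]\to[0,1]^N$ with $|z(s)|=s$ that has the following properties. Call firm $i$ \emph{tight} at $s$ if $w_i(z(s))=\max_kw_k(z(s))$, and let $\hat p(s)=1/\max_kw_k(z(s))$.
\begin{enumerate}
\item If $z_i$ is not constant on any neighborhood of $s$, then $i$ is tight at $s$.
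\item $F_i(p)=\max\{z_i(s):\hat p(s)\leq p\}$.
\item $\hat p(N)=R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Firm $i$'s payoff from a price $p>0$ is at most $pQ_i(F(p-))$. By nondegeneracy, equality holds exactly when no rival has an atom at $p$. Approaching $p$ from below through prices that are not atoms gives $pQ_i(F(p-))\leq\pi_i$. Call $p$ \emph{regular} for $i$ if $p>0$, no rival has an atom at $p$, and $pQ_i(F(p-))=\pi_i$. It follows that $F_i$-almost every price is regular for $i$.

The segments $I_p=[F(p-),F(p)]$, $p\in[0,R]$, together form a continuous nondecreasing curve from $(0,\dots,0)$ to $(1,\dots,1)$. Let $z$ be this curve, parametrized by the sum of its coordinates. If $p$ is regular for $i$, then only coordinate $i$ can vary on $I_p$. On that segment, $w_i=1/p\geq w_k$ for every $k$.

For almost every $u\in(0,1)$, the $u$-quantile $p$ of $F_i$ is regular for $i$, and $z_i$ takes the value $u$ at a single point $s(u)$. Then $z(s(u))\in I_p$, so $i$ is tight at $s(u)$ and $p=\hat p(s(u))$. Every interval on which $z_i$ is not constant contains such a point. Since tightness is a closed condition, part 1 follows.

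The function $\hat p$ is continuous and nondecreasing, and $F_i(p)$ is the measure of $\{u:\hat p(s(u))\leq p\}$. This gives part 2. Finally, some firm $i$ has $z_i(s)<1$ for all $s<N$. For that firm $s(u)\to N$ as $u\to1$, so $\hat p(N)\leq R$. The bounds $\pi_k\geq R\bar v_k$ give $\hat p(N)\geq R$.
\end{proof}

Let $s_i=\max\{s:z_i(s)=0\}$. By Lemma~\ref{path}, firm $i$ is tight at $s_i$. For $i<j$, define
\[
\tau_{ij}=\frac{\pi_jv_ia_{ij}-\pi_iv_ja_{ji}}{\Delta_{ij}},\qquad \tau_{ij}^+=\max\{\tau_{ij},0\}.
\]
Since $Q_i=v_ia_{ij}-y_j\Delta_{ij}$ and $Q_j=v_ja_{ji}-y_i\Delta_{ij}$, we have
\begin{equation}\label{pair}
\pi_i\pi_j\big(w_i(y)-w_j(y)\big)=\Delta_{ij}(y)\big(\pi_iy_i+\tau_{ij}(y)-\pi_jy_j\big).
\end{equation}

\begin{lemma}\label{rank}
Let $i<j$. The function $\tau_{ij}^+$ is nondecreasing on $[0,1]^N$. If $j$ is tight at $s$, or if $z_j(s)<1$, then
\begin{equation}\label{rankineq}
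\pi_jz_j(s)\geq\pi_iz_i(s)+\tau_{ij}^+(z(s)),
\end{equation}
and in particular $w_i(z(s))\leq w_j(z(s))$.
\end{lemma}

\begin{proof}
Let $\kappa=\pi_iv_j/(\pi_jv_i)$, so that $\tau_{ij}$ has the sign of $\rho_{ij}-\kappa$. Because the market is ordered, $\rho_{ij}\geq\rho_{ij}(0)=1$ and $e_{ij}\geq0$. Firm $j$ is tight at $s_j$, where $z_j=0$, so (\ref{pair}) gives $\tau_{ij}(z(s_j))\leq0$. Hence $\kappa\geq1$. Now
\[
\tau_{ij}^+=\pi_jv_i\,e_{ij}\,\psi(\rho_{ij}),\qquad
\psi(r)=\begin{cases}(r-\kappa)/(r-1),&r>\kappa,\\ 0,&r\leq\kappa.\end{cases}
\]
The function $\psi$ is nonnegative and nondecreasing, which proves the first claim.

Suppose that $j$ is tight at $s$. By (\ref{pair}), inequality (\ref{rankineq}) holds with $\tau_{ij}$ in place of $\tau_{ij}^+$. If $z_i(s)=0$, this is enough, since $z_j(s)\geq0$. If $z_i(s)>0$, then $s>s_i$. Tightness of $i$ at $s_i$ gives $\tau_{ij}(z(s_i))\geq\pi_jz_j(s_i)\geq0$. Therefore $\rho_{ij}(z(s))\geq\rho_{ij}(z(s_i))\geq\kappa$, and $\tau_{ij}=\tau_{ij}^+$ at $z(s)$.

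Suppose instead that $z_j(s)<1$. Let $s'\geq s$ be the last point with $z_j(s')=z_j(s)$. Then $j$ is tight at $s'$, so (\ref{rankineq}) holds at $s'$. Its right side is nondecreasing along the curve, so it also holds at $s$. The final claim follows from (\ref{pair}).
\end{proof}

\begin{lemma}\label{contact}
Let $s\in[0,N]$ and $y\in[0,1]^N$. Suppose that $y_k\leq z_k(s)$ for all $k\leq m$, and that $w_m(y)\geq w_j(y)$ for all $j>m$. Suppose also that either $y_m<z_m(s)$, or $w_m(y)>w_j(y)$ for all $j>m$. Then $y\leq z(s)$.
\end{lemma}

\begin{proof}
Let $s^*$ be the first point with $y\leq z(s^*)$, and suppose that $s^*>s$. Some coordinate $z_j$ reaches $y_j$ for the first time at $s^*$. Necessarily $j>m$, and $j$ is tight at $s^*$. By Lemma~\ref{rank} and (\ref{pair}),
\[
\pi_jy_j=\pi_jz_j(s^*)\geq\pi_mz_m(s^*)+\tau_{mj}^+(z(s^*))\geq\pi_my_m+\tau_{mj}(y)\geq\pi_jy_j .
\]
Under either alternative, one of the last two inequalities is strict. This is a contradiction.
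\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
An equilibrium exists by Lemma~\ref{exist}. We show that the arbitrary equilibrium fixed above satisfies (\ref{payoff}) and (\ref{strategy}). This also proves uniqueness.

\emph{Payoffs.} Fix $m<N$. Let $M$ be the right side of (\ref{omega}) with each $\omega_j$ replaced by $\pi_j$. We claim that $M=\pi_m$.

Take $y=z(s_m)$. Then $y_m=0$, and (\ref{rankineq}) gives $y_k=0$ for $k<m$. Firm $m$ is tight at $s_m$, so $\pi_jQ_m(y)/Q_j(y)\geq\pi_m$ for all $j$. Hence $M\geq\pi_m$.

If $M>\pi_m$, there is a $y$ with $y_1=\dots=y_m=0$ and $w_m(y)>w_j(y)$ for all $j>m$. Lemma~\ref{contact} with $s=0$ forces $y=0$. Then $w_m(0)>w_N(0)$, contrary to Lemma~\ref{rank}. This proves the claim.

Backward induction now gives $\pi_m=\pi_N\omega_m$ for all $m$. The identity $\hat p(N)=R$ reads $\min_k\pi_k/\bar v_k=R$. It determines $\pi_N$ and yields (\ref{payoff}).

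\emph{Strategies.} We prove that $z_m(s)=\zeta_m(s)$ by induction on $m$. The last constraints in (\ref{zeta}) say that $w_m(y)\geq w_j(y)$ for $j>m$. If a feasible $y$ had $y_m<z_m(s)$, then Lemma~\ref{contact} would give $y\leq z(s)$ and hence $|y|<s$, which is impossible. So every feasible $y$ has $y_m\geq z_m(s)$. This settles the case $z_m(s)=1$.

If $z_m(s)<1$, let $s'\geq s$ be the last point at which $z_1,\dots,z_m$ all have the same values as at $s$. Then $s'<N$, and some firm $k\leq m$ is tight at $s'$. By Lemma~\ref{rank}, firm $m$ is tight there too. Thus $y=z(s')$ is feasible and has $y_m=z_m(s)$.

Hence $z=\zeta$, and (\ref{strategy}) is part 2 of Lemma~\ref{path}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $i<j$. Lemma~\ref{rank} at $s=0$ gives $\pi_i/\pi_j\geq v_i/v_j\geq1$. By (\ref{rankineq}), $z_i(s)\leq z_j(s)$ whenever $z_j(s)<1$, and hence for all $s$. Lemma~\ref{path} then gives $F_i\leq F_j$. Also $z_1(s)<1$ for all $s<N$, so firm 1 is tight at $N$ and $\pi_1=R\bar v_1$.

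The restriction of $v$ to the firms $m+1,\dots,N$ is again ordered. The numbers $\omega_{m+1},\dots,\omega_N$ depend only on this restriction, which proves part 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{suff}]
1. Only $N=3$ needs an argument. Let $\gamma_{ij}=\Delta_{ij}(0)/(v_iv_j)$, and label the firms so that $\gamma_{12}\leq\gamma_{13}\leq\gamma_{23}$. If $i<j$ and $k$ is the third firm, then $\gamma_{ik}\leq\gamma_{jk}$ and
\[
a_{ij}-a_{ji}=(\gamma_{jk}-\gamma_{ik})v_ky_k .
\]
Each of $\rho_{ij}-1$ and $e_{ij}$ is therefore a nonnegative multiple of $y_k/L(y_k)$, for some affine $L$ that is positive on $[0,1]$. This quotient has derivative $L(0)/L(y_k)^2>0$.

2. Fix $i<j$. Let $Z$ be the total capacity of a random set that contains each firm $l\neq i,j$ independently with probability $y_l$. Let $I_1,I_2,I_3$ be the integrals of $x\mapsto\E H(Z+x)$ over $[0,S_j]$, $[S_j,S_i]$ and $[S_i,S_i+S_j]$, respectively. Then
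\begin{equation}\label{I123}
v_ja_{ji}=I_1,\qquad v_ia_{ij}=I_1+I_2,\qquad\Delta_{ij}=I_1-I_3 .
\end{equation}
The market is nondegenerate because $H$ is positive and strictly decreasing. Moreover,
\[
\rho_{ij}=\frac{v_j}{v_i}\Big(1+\frac{I_2}{I_1}\Big),\qquad e_{ij}=\frac{\rho_{ij}-1}{v_j(1-I_3/I_1)} .
\]
As $\rho_{ij}(0)=1$, it suffices to show that $I_2/I_1$ and $I_3/I_1$ are nondecreasing in $y_k$ for each $k\neq i,j$.

Write $I_n=(1-y_k)I_n^0+y_kI_n^1$, and let $\tilde H(x)$ be $\E H(Z+x)$ evaluated at $y_k=0$. Then $I_n^0$ and $I_n^1$ are the integrals of $\tilde H(x)$ and $\tilde H(x+S_k)$ over the $n$th interval. Sums of log-convex functions are log-convex, so $\tilde H(x+S_k)/\tilde H(x)$ is nondecreasing in $x$. The second and third intervals lie to the right of the first. Hence
\begin{equation}\label{deriv}
\frac{\partial}{\partial y_k}\frac{I_n}{I_1}=\frac{I_n^1I_1^0-I_n^0I_1^1}{(I_1)^2}\geq0,\qquad n=2,3 .
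\end{equation}

3. If $H$ is strictly log-convex, so is $\tilde H$. For $S_i>S_j$, the inequalities (\ref{deriv}) are then strict on the whole cube. For a nearby market, define $I_1,I_2,I_3$ by (\ref{I123}). These are polynomials in $y$ whose coefficients are linear in the set function. By compactness, the strict inequalities and nondegeneracy persist for $\tilde v$ near $v$. For $S_i=S_j$, the form of $\tilde v$ gives $a_{ij}=a_{ji}$, so the functions in (\ref{ord}) are constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{longrun}]
We count passages between empty and full, in the spirit of the $h$-extrema of \cite{NP}, and use the duality between reflection and absorption \cite{Sieg76}.

The charge $\sigma^{t+1}=\min\{\max\{\sigma^t+B^t,0\},c\}$ is continuous and piecewise affine in $c$. For fixed $c>0$, almost surely $\sigma^t+B^t\notin\{0,c\}$ for all $t$. The derivative $d^t=\partial\sigma^t/\partial c$ then starts at $\theta$. It is set to one when the storage fills and to zero when it empties, and is otherwise unchanged. Consequently
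\[
g_B'(c)=\sum_{t=0}^T\operatorname{sgn}(B^t)(d^{t+1}-d^t)=\sum_{t=0}^T|d^{t+1}-d^t| .
\]
This lies in $[0,T+1]$, and it differs by at most one from the number of passages from one end of $[0,c]$ to the other.

Index each upward passage by the last time at which the storage is empty. By the Markov property, the expected number of upward passages is
\[
\sum_{t=0}^T\Pr(\sigma^t=0)\,P_{T+1-t}(c),
\]
where $P_n(c)\uparrow P(c)$ is the probability that the walk first leaves $[0,c]$ through the top and does so within $n$ steps.

For $0\leq x<c$, we have $\sigma^t\leq x$ if and only if $\sigma^{t-1}\leq x-B^{t-1}$. Iterate this from $x=0$, following the walk with steps $-B^{t-1},-B^{t-2},\dots$. If this walk leaves $[0,c)$ within $t$ steps, then $\sigma^t=0$ exactly when it first leaves through the top. Hence $\Pr(\sigma^t=0)\to P(c)$.

The expected number of upward passages per period thus tends to $P(c)^2$. By symmetry the same holds for downward passages. Fubini's theorem and bounded convergence complete the proof.
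\end{proof}

\begin{proof}[Proof of Lemma~\ref{dhr}]
For a continuous function $\phi$, let $u$ solve
\begin{equation}\label{fred}
u(x)=\phi(x)+\int_0^cf(y-x)u(y)\,dy .
\end{equation}
For $x\in[0,c]$, $u(x)$ is the expected sum of $\phi$ along the walk started at $x$, up to the last step before it leaves $[0,c]$. Define the positive linear functionals $\sX_c(\phi)=u(0)$, $\sY_c(\phi)=u(c)$ and $\sZ_c=\sX_c+\sY_c$. Let $\eta(c)=\sY_c(f)>0$.

Rescaled to $[0,1]$, the integral operator in (\ref{fred}) has kernel $cf(c|x-y|)$. It has norm less than one and is continuously differentiable in $c$. This justifies the differentiations below when $\phi$ is continuously differentiable.

Reflecting the interval gives $\sY_c(\phi)=\sX_c(\phi(c-\cdot))$. Differentiating (\ref{fred}) shows that $\partial u/\partial c$ solves the same equation with $u(c)f(c-\cdot)$ in place of $\phi$. These two facts give
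\begin{equation}\label{XY}
\frac{d}{dc}\sX_c(\phi)=\eta\,\sY_c(\phi),\qquad
\frac{d}{dc}\sY_c(\phi)=\sY_c(\phi')+\eta\,\sX_c(\phi),
\end{equation}
which are versions of the classical equations for the $X$- and $Y$-functions of radiative transfer \cite{Chandra}.

The probability of stepping from $x$ to below zero is $K(x)$. By symmetry, $\sY_c(K)=P(c)>0$ and $\sX_c(K)=1-P(c)$. Hence $\sZ_c(K)=1$, and (\ref{XY}) gives $P'=-\eta P<0$. We will show that
\[
\chi:=-\eta'-\eta^2\geq0 .
\]
This implies $(\log P)''=-\eta'\geq\eta^2>0$, as required.

Let $J_c(\phi)=\sY_c(\phi')+\eta(c)\sZ_c(\phi)$, and note that $J_c(K)=0$. For twice continuously differentiable $\phi$, (\ref{XY}) yields
\[
\frac{d}{dc}J_c(\phi)=J_c(\phi')-\chi(c)\sZ_c(\phi).
\]
Fix $b>0$, and put $\phi_c=K(b-c+\cdot)$ for $0\leq c\leq b$. Since $\partial\phi_c/\partial c=-\phi_c'$, the total derivative of $J_c(\phi_c)$ is $-\chi(c)\sZ_c(\phi_c)$. The endpoint values are $J_0(\phi_0)=2f(0)K(b)-f(b)$ and $J_b(\phi_b)=0$. We integrate, divide by $K(b)$, and write $h=f/K$ to obtain
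\[
2f(0)-h(b)=\int_0^b\chi(c)\,\Theta(b,c)\,dc,\qquad
\Theta(b,c)=\sZ_c\Big(\frac{K(b-c+\cdot)}{K(b)}\Big).
\]
For $x\in[0,c]$, the ratio $K(b-c+x)/K(b)$ has logarithmic derivative $h(b)-h(b-c+x)\leq0$ in $b$. Hence $\partial\Theta/\partial b\leq0$. Also $\Theta(b,b)=1/K(b)$. Differentiating in $b$ gives
\[
\chi(b)=-K(b)h'(b)+\int_0^b\Big(-K(b)\frac{\partial\Theta}{\partial b}(b,c)\Big)\chi(c)\,dc .
\]
This is a Volterra equation whose source and kernel are continuous and nonnegative. Its Neumann series shows that $\chi\geq0$. The last step parallels the classical fact that a nonincreasing hazard rate gives a nonincreasing renewal density; see \cite{Brown}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{light}]
We first approximate $P$ by the overshoot correction of \cite{Sieg79}. Let $\ell(x)$ be the expected overshoot when the walk started at zero first exceeds $x\geq0$. Let $\mu=\ell(0)>0$ be the mean ladder height, and let $U$ be the renewal function of the ladder heights, counting the origin. Wald's identity gives $\ell(x)=\mu U(x)-x$.

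The ladder heights have a density. By symmetry their tail is $\int K(x+y)\,U(dy)$ \cite[Ch.~XII]{Feller}, which decays exponentially in $x$. For a distribution on $(0,\infty)$ with a density and an exponentially decaying tail, Stone's theorem \cite{Stone} states that $U(x)-x/\mu$ converges to a constant at an exponential rate. Thus $\ell(x)=\ell_\infty+O(e^{-\varepsilon x})$ for some $\varepsilon>0$.

Let $W$ be the position of the walk when it first leaves $[0,c]$. Then $\E W=0$. By the strong Markov property and symmetry,
\begin{align*}
\ell(0)&=\E[-W;\,W<0]+\E[\ell(W);\,W>c],\\
\ell(c)&=\E[W-c;\,W>c]+\E[\ell(c-W);\,W<0].
\end{align*}
The second identity gives $\E[W-c;\,W>c]=\ell_\infty P(c)+O(e^{-\varepsilon c})$. Substituting this into the first, and using $\E W=0$, we find
\[
r(c):=P(c)-\frac{\mu}{c+2\ell_\infty}=O(e^{-\varepsilon c}).
\]

Next we bound the derivatives of $r$. The probability $P(c)$ is $u(c)$ in (\ref{fred}) with $\phi=K$. Rescale to $[0,1]$, and let $\mathcal F_c$ be the operator on $C[0,1]$ with kernel $cf(c(x-y))$. The first three derivatives in $c$ of $\mathcal F_c$ and of $K(c\,\cdot)$ are continuous and have norm $O(c)$ as $c\to\infty$. The norm of $(I-\mathcal F_c)^{-1}$ is the largest expected exit time from $[0,c]$, which is $O(c^2)$ by the central limit theorem. Hence $r'''(c)=O(c^n)$ for some $n$. Taylor's formula at $c\pm e^{-\varepsilon c/3}$ now shows that $r'(c)$ and $r''(c)$ are $O(c^ne^{-\varepsilon c/3})$.

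Let $H_0=2P^2$ and $\beta=-(\log H_0)'$. As $c\to\infty$, we conclude that
\[
c^2H_0(c)\to2\mu^2,\qquad c\beta(c)\to2,\qquad c^2(\log H_0)''(c)\to2 .
\]
In particular, $H_0(c)(e^{c\beta(c)}-1)/\beta(c)\to0$, whereas $\bar g$ is positive and nondecreasing on $(0,\infty)$. Choose $c_0$ so that $\beta>0$ and $(\log H_0)''>0$ on $[c_0,\infty)$, and so that
\[
H_0(c_0)\,\frac{e^{c_0\beta(c_0)}-1}{\beta(c_0)}<\bar g(c_0).
\]
Set $H=H_0$ on $[c_0,\infty)$, and
\[
H(x)=H_0(c_0)\exp\big(\beta(c_0)(c_0-x)+b(c_0-x)^2\big),\qquad 0<x<c_0 .
\]
The integral $\int_0^{c_0}H$ is less than $\bar g(c_0)$ at $b=0$, and it increases continuously to infinity with $b$. Choose $b>0$ so that it equals $\bar g(c_0)$. The derivative of $\log H$ is then continuous, negative and strictly increasing, so $H$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{apply}]
(a) By Lemma~\ref{agg}, $g$ is strictly increasing and strictly concave, so the market is nondegenerate. Part 1 of Lemma~\ref{suff} applies.

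(b) Let $g^\circ=\E g_\xi$. By Lemma~\ref{agg}, it is concave, nondecreasing and Lipschitz, and it vanishes at zero. Since $g_\xi(c)\leq\min\{(T+1)c,\sum_t|\xi^t|\}$, bounded convergence gives $g^\circ(c)/c\to0$ as $c\to\infty$. Hence
\[
g^\circ(c)=\int\min\{c,x\}\,\nu(dx)
\]
for the finite measure $\nu=-(g^\circ)''$ on $(0,\infty)$. The dynamics are homogeneous, so $g_{\lambda\xi}(c)=\lambda g_\xi(c/\lambda)$ for $\lambda>0$. By independence,
\[
g(c)=\int\E\min\{c,\Lambda x\}\,\nu(dx)=\int_0^cH,\qquad H(c)=\int\Pr(\Lambda>c/x)\,\nu(dx).
\]
The measure $\nu$ is nonzero because $g$ is not identically zero. Thus $H$ is positive and bounded, and it is log-convex as a mixture of log-convex functions. It tends to zero, so it is strictly decreasing. Part 2 of Lemma~\ref{suff} applies.

(c), (d) Multiplying $v$ by a positive constant does not affect whether it is ordered. By Lemma~\ref{longrun}, $v(A)/(T+1)\to\bar g(S(A))$ for each of the finitely many sets $A$. In case (c), the limit is $\int_0^{S(A)}H$ with $H=2P^2$, and Lemma~\ref{dhr} applies. In case (d), each $S(A)$ is zero or at least $c_0$, so the limit has the same form with the function $H$ of Lemma~\ref{light}. In both cases, part 3 of Lemma~\ref{suff} provides an open neighborhood of the limit in which storage markets with these capacities are ordered. The market $v/(T+1)$ lies in this neighborhood for all large $T$. For fixed $T$, $g(c)$ is continuous in $\alpha$ by bounded convergence, so the market remains in the neighborhood for $\alpha$ near one.

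Finally, $g$ is nondecreasing, so $v_1\geq\dots\geq v_N$ in cases (b)--(d), and Corollary~\ref{cor} applies.
\end{proof}

\end{document}
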